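# Dimension-Free Estimates for the Minimization of Homogeneous Polynomials on the Sphere and on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the $l$-th semidefinite relaxation gives the minimum of a form $p$ of degree $2d$ on the sphere within $500d^4\|p\|/l$, for any number of variables; here $\|p\|$ is the Bombieri norm. For $d\ge2$ the exponent of $l$ in such an estimate cannot exceed $3/2$. For linear relaxations on the simplex, Faybusovich's bound on the relative error is linear in the ratio of the size of the coefficients to the range. We replace this ratio by its logarithm, up to absolute constants, at all levels where the resulting bound is at most one.

**Keywords:** Polynomial optimization, Sums of squares, Pólya's theorem, Dimension-free error bounds

## 1 Introduction

Faybusovich [1] derived two error estimates from the work of Reznick [2] and of Powers and Reznick [3]. The first concerns a form $p$ of degree $2d$ on the sphere in $R^n$. It bounds the error of the $l$-th semidefinite relaxation by $O(nd^2/l)(p_{max}-p_{min})$ when $l$ exceeds a multiple of $nd^2$; see also [4]. For fixed $d$, Fang and Fawzi [5] improved the factor to $O(n^2/l^2)$. The rate $O(l^{-4})$, with a constant depending on the problem, was recently announced in [6]. These results give no guarantee of a small error when $l$ is much smaller than $n$.

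Our main result, Theorem 1, removes both the factor $n$ and the restriction on $l$. The error is at most $500d^4\|p\|/l$, where the norm comes from the scalar product on forms used in [1]. The closest estimates known to us in this norm are de Finetti theorems for symmetric extensions of quantum states. They have order $(\log n/l)^{1/2}$ in Brandão, Christandl and Yard [7] and $l^{-1/2}$ in Jeronimo, Wu and Xu [8]. Since $\|p\|$ can be much larger than the range, Theorem 1 does not supersede [5, 6] for fixed $n$ and large $l$. For a form of fixed degree with $M$ monomials, however, it gives the estimate of [1], relative to the range, with $\sqrt M$ in place of $n$. Section 3 shows that the rates $l^{-2}$ and $l^{-4}$ cannot hold in this norm uniformly in $n$. We do not determine the best exponent, which lies between $1$ and $3/2$.

The second estimate of [1] concerns the simplex. It is already free of $n$, but it is linear in the size of the coefficients. In Section 4 we make this dependence logarithmic and show that the logarithm is needed.

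Rounding by repeated conditioning is due to Barak, Raghavendra and Steurer [9], and reweighting by squares appears in [10]. Our process is a discrete version of stochastic localization [11, 12]. These methods make the conditional covariance small, which leads to the rate $l^{-1/2}$. We instead reproduce the covariance exactly and use exchangeability to bound the mean of the third order terms. On the simplex we use interpolation in the reciprocal of an integer, an idea from quantum query complexity [13, 14].

## 2 Minimization of Forms of Even Degree on the Sphere

Let $H_D(R^n)$ be the space of forms of degree $D$. Each $p\in H_D(R^n)$ can be written as $p(x)=\langle A,x^{\otimes D}\rangle$ with a unique symmetric tensor $A$. Vectors, matrices and tensors carry the Euclidean norm of their entries, and we put $\|p\|=\|A\|$. Thus
$$\Big\|\sum_\alpha p_\alpha x^\alpha\Big\|^2=\sum_\alpha\frac{\alpha_1!\cdots\alpha_n!}{D!}\,p_\alpha^2 .$$
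This norm is orthogonally invariant. In the notation of [1] it is $\langle p,p\rangle_D^{1/2}$.

In this section $D=2d\ge4$; for $d=1$ the relaxations are exact. Let $p_{min},p_{max}$ be the extreme values of $p$ on $S^{n-1}$. The value of the $l$-th relaxation is
$$\xi_l=\max\{\xi:\ \|x\|^{2l}p-\xi\|x\|^{2(l+d)}\text{ is a sum of squares}\}.\tag{1}$$

A *pseudo-expectation of order $N$* is a linear functional $\mathcal L$ on polynomials of degree at most $2N$ which is nonnegative on squares, is zero on polynomials vanishing on $S^{n-1}$, and satisfies $\mathcal L(1)=1$. We apply it to tensor-valued polynomials entrywise. By the Cauchy–Schwarz inequality,
$$\|\mathcal L f\|^2\le\mathcal L\|f\|^2\quad\text{if }\deg f\le N.\tag{2}$$
In particular, $\|\mathcal Lx^{\otimes i}\|\le1$ for $i\le N$.

Put $N=l+d$. By conic duality [1, (13)], $\xi_l=\ell(\|x\|^{2l}p)$ for a functional $\ell$ on $H_{2N}(R^n)$ that is nonnegative on squares and satisfies $\ell(\|x\|^{2N})=1$. Define $\mathcal Lf=\ell(\|x\|^{2N-2j}f)$ on forms of degree $2j$, and $\mathcal Lf=0$ on forms of odd degree. Splitting a polynomial into its even and odd parts and homogenizing each, we see that $\mathcal L$ is a pseudo-expectation of order $N$, and
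$$\xi_l=\mathcal Lp.\tag{3}$$

**Lemma 1** *Let $\mathcal L$ be any pseudo-expectation of order at least $i+1$. Put $m=\mathcal Lx$, $y=x-m$ and $\Sigma=\mathcal L(yy^T)$. Then*
$$\|\mathcal L(x^{\otimes i}\otimes y\otimes y)\|\le\|\Sigma\|,\qquad\|\mathcal L(x^{\otimes i}\otimes y)\|\le i\|\Sigma\|.$$

**Proof** Take a second set of variables $x'$ and put $y'=x'-m$. The functional $\mathcal L\otimes\mathcal L$ is nonnegative on squares of polynomials of degree at most $i+1$ in each set, because its matrix is a Kronecker product of positive semidefinite matrices. Hence
$$\|\Sigma\|^2-\|\mathcal L(x^{\otimes i}\otimes y\otimes y)\|^2=(\mathcal L\otimes\mathcal L)\big[(1-\langle x,x'\rangle^i)\langle y,y'\rangle^2\big]$$
$$=\tfrac12(\mathcal L\otimes\mathcal L)\big[\|x^{\otimes i}-x'^{\otimes i}\|^2\langle y,y'\rangle^2\big]\ge0.$$
The second inequality follows from the first, from $\mathcal Ly=0$, and from the identity $x^{\otimes i}-m^{\otimes i}=\sum_{j<i}x^{\otimes j}\otimes y\otimes m^{\otimes(i-1-j)}$. $\diamond$

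We now describe the conditioning. For $u\in\{-1,1\}^n$ let
$$w_u(x)=2^{-n-1}(1+\langle u,x\rangle)^2 .$$
For $x\in S^{n-1}$, expanding the square gives
$$\sum_uw_u(x)=1,\qquad\sum_uw_u(x)\,u=x,\qquad\sum_uw_u(x)(u-x)(u-x)^T=I-\operatorname{diag}(x_i^2).\tag{4}$$
Given $\mathcal L$ of order $N$, define random sign vectors $u_1,\dots,u_{N-D}$ and random functionals $\mathcal L_k$, $0\le k\le N-D$, by
$$\Pr(u_1,\dots,u_k)=\mathcal L(w_{u_1}\cdots w_{u_k}),\qquad\mathcal L_kf=\frac{\mathcal L(w_{u_1}\cdots w_{u_k}f)}{\mathcal L(w_{u_1}\cdots w_{u_k})}.$$
The sequence $(u_k)$ is exchangeable. The functional $\mathcal L_k$ is a pseudo-expectation of order $N-k\ge D$, and it depends symmetrically on $u_1,\dots,u_k$. If a denominator is zero, so is the numerator for every $f$, since its matrix is positive semidefinite with zero diagonal. Such outcomes may therefore be ignored.

Write $E_k$ for expectation given $u_1,\dots,u_k$. If $F(u,x)$ is a polynomial in $x$ of degree at most $D$, then
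$$E_k\,\mathcal L_{k+1}F(u_{k+1},x)=\mathcal L_k\sum_uw_u(x)F(u,x).\tag{5}$$
Put
$$m_k=\mathcal L_kx,\qquad\Sigma_k=\mathcal L_k(x-m_k)(x-m_k)^T,\qquad s_k=\operatorname{Tr}\Sigma_k=1-\|m_k\|^2,$$
$$\Delta_k=\sqrt{s_k}-E_k\sqrt{s_{k+1}}.$$
Quotients with denominator $s_k$ are read as zero when $s_k=0$.

**Lemma 2** *We have $\Delta_k\ge0$ and*
$$E_k\|m_{k+1}-m_k\|^2\le2\Delta_k,\qquad\|\Sigma_k\|^2\le4\Delta_k,\qquad\frac{\|\Sigma_k\|\,\|\Sigma_km_k\|}{s_k}\le8\Delta_k.$$

**Proof** Omit the index $k$ and mark the index $k+1$ by a prime. Put
$$y=x-m,\quad\eta=m'-m,\quad\theta=\sqrt{s'}-\sqrt s,\quad Z=\|\eta\|^2+\theta^2.$$
Both $(m,\sqrt s)$ and $(m',\sqrt{s'})$ are unit vectors, so
$$2\langle m,\eta\rangle+2\sqrt s\,\theta+Z=0.\tag{6}$$
By (5), $E_k\eta=0$. Hence $\varepsilon^2:=E_kZ=2\sqrt s\,\Delta$. If $s=0$, then $Z=0$ almost surely and all the assertions are trivial. Otherwise we obtain $\Delta\ge0$ and the first inequality.

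Let $v=u_{k+1}-m$. By (4) and (5),
$$E_kvv^T\preceq I+\Sigma\preceq2I,\qquad E_kv\eta^T=\Sigma.$$
Therefore $\|\Sigma\|^2=E_k\langle\Sigma v,\eta\rangle\le\sqrt2\|\Sigma\|\varepsilon$. Thus $\|\Sigma\|\le\sqrt2\varepsilon$, which gives the second inequality.

Fix a unit vector $a$ and put $U=\langle a,v\rangle$. By (6),
$$\langle a,\Sigma m\rangle=E_kU\langle m,\eta\rangle=-E_kU(\sqrt s\,\theta+Z/2)\le\sqrt{2s}\,\varepsilon+\tfrac12\varepsilon\,(E_kU^2Z)^{1/2}.$$
Now $Z\le\|\eta\|^2+s'+s=\mathcal L_{k+1}\|y\|^2+s$, and
$$E_k\big(U^2\mathcal L_{k+1}\|y\|^2\big)=\mathcal L_k\Big[\|y\|^2\Big(1-\sum_ia_i^2x_i^2+\langle a,y\rangle^2\Big)\Big]\le s+\mathcal L_k\|y\|^4\le5s.$$
The last step uses $4-\|y\|^2=\|x+m\|^2+2s$ on the sphere. So $E_kU^2Z\le7s$, and
$$\|\Sigma m\|\le(\sqrt2+\sqrt7/2)\sqrt s\,\varepsilon\le2\sqrt{2s}\,\varepsilon.$$
It follows that $\|\Sigma\|\|\Sigma m\|/s\le4\varepsilon^2/\sqrt s=8\Delta$. $\diamond$

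Until the end of the proof of Theorem 1 we assume $\|A\|=1$. The mean of the second order Taylor polynomial of $p$ at $m$, under any law with mean $m$ and covariance $\Sigma$, is
$$J(m,\Sigma)=p(m)+\binom D2\langle A,m^{\otimes(D-2)}\otimes\Sigma\rangle.$$
The next lemma constructs such a law on the sphere. Random signs in an eigenbasis are used as in [15].

**Lemma 3** *Let $\Sigma\succeq0$ and $s=\operatorname{Tr}\Sigma=1-\|m\|^2$. Put $\beta=\|\Sigma\|\|\Sigma m\|/s$. Then*
$$p_{min}\le J(m,\Sigma)+2\sqrt3\binom D3\beta+\binom D4(2\|\Sigma\|^2+18\beta).$$

**Proof** We may assume $s>0$. Work in an orthonormal basis in which $\Sigma=\operatorname{diag}(\sigma_i)$. Let $g$ have coordinates $\pm\sqrt{\sigma_i}$ with independent uniform signs, so that $\|g\|^2=s$. Put $\alpha=\langle m,g\rangle/s$.

The point $m+rg$ lies on the sphere exactly when $r^2+2\alpha r-1=0$. The two roots have opposite signs. Given $g$, choose $r$ among them with mean zero. The equation gives
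$$E(r^2|g)=1,\qquad E(r^3|g)=-2\alpha,\qquad E(r^4|g)=1+4\alpha^2.$$
Thus $\zeta=rg$ has mean zero and covariance $\Sigma$. Taylor's formula yields
$$Ep(m+\zeta)=J(m,\Sigma)+\binom D3\langle A,m^{\otimes(D-3)}\otimes E\zeta^{\otimes3}\rangle+\binom D4\int_0^14(1-t)^3\langle A,B_t\rangle\,dt,\tag{7}$$
where $B_t=E[(m+t\zeta)^{\otimes(D-4)}\otimes\zeta^{\otimes4}]$.

We have $E\zeta^{\otimes3}=-(2/s)E[\langle m,g\rangle g^{\otimes3}]$. The last expectation has the entry $m_i\sigma_i\sigma_j$ at $(i,j,j)$ and its permutations, and zeros elsewhere. Hence $\|E\zeta^{\otimes3}\|\le2\sqrt3\beta$.

Mark an independent copy by a tilde. Since $\|m+t\zeta\|\le1$,
$$\|B_t\|^2\le E\langle\zeta,\tilde\zeta\rangle^4=E(1+4\alpha^2)(1+4\tilde\alpha^2)\langle g,\tilde g\rangle^4.$$
Put $\kappa=E\alpha^2=m^T\Sigma m/s^2$. A linear combination of independent signs with variance $V$ has fourth moment at most $3V^2$ and sixth moment at most $15V^3$. For every value of $\tilde g$, the variance of $\langle g,\tilde g\rangle$ is $\|\Sigma\|^2$. Hölder's inequality now gives
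$$\|B_t\|^2\le(3+60\kappa)(1+4\kappa)\|\Sigma\|^4\le(2+18\kappa)^2\|\Sigma\|^4.$$
Finally, $\kappa\|\Sigma\|^2\le\beta$ because $\|m\|\le1$ and $\|\Sigma\|\le s$. Insert these bounds in (7) and use $p(m+\zeta)\ge p_{min}$. $\diamond$

It remains to compare $J(m_k,\Sigma_k)$ with $\mathcal L_kp$, which we do only in the mean. Let $A(v)$ be the contraction of $A$ with a vector $v$, and define the symmetric matrix $S$ by $v^TSv=\|A(v)\|^2$. Then $\operatorname{Tr}S=1$. We choose the orthonormal coordinates defining the weights $w_u$ so that $S$ is diagonal. Consequently,
$$\|A(u)\|=1\ \text{ for }u\in\{-1,1\}^n,\qquad\|A(v)\|\le\|v\|\ \text{ for }v\in R^n.\tag{8}$$

**Lemma 4** *Let $1\le h\le k\le N-D-2$, and suppose that $E\Delta_k\le1/h$ and $E\Delta_{k+1}\le1/h$. Then*
$$|\mathcal Lp-EJ(m_k,\Sigma_k)|\le\binom D3\frac{13D}h.$$

**Proof** Keep the notation $m,m',\eta,y,\Sigma'$ of Lemma 2, and write $u=u_{k+1}$. By (5), $\mathcal Lp=E\mathcal L_kp$. By Taylor's formula with integral remainder, $\mathcal Lp-EJ(m_k,\Sigma_k)$ is $\binom D3$ times a convex combination of the numbers
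$$I_{ij}=E\langle A,m^{\otimes j}\otimes\mathcal L_k(x^{\otimes i}\otimes y^{\otimes3})\rangle,\qquad i+j=D-3.$$
Fix $i,j$ and define
$$\Psi(a)=a^{\otimes j}\otimes\mathcal L_{k+1}\big(x^{\otimes i}\otimes(x-a)^{\otimes2}\big).$$
By (4) and (5), one factor $y$ can be replaced by $u-m$. This gives $I_{ij}=E\langle A(u-m),\Psi(m)\rangle$, and so
$$I_{ij}=E\langle A(u-m),\Psi(m)-\Psi(m')\rangle+E\langle A(\eta),\Psi(m')\rangle+E\langle A(u-m'),\Psi(m')\rangle.\tag{9}$$

Apply Lemma 1 to $\mathcal L_{k+1}$. Since $x-m=(x-m')+\eta$ and $\|m^{\otimes j}-m'^{\otimes j}\|\le j\|\eta\|$, we obtain
$$\|\Psi(m')\|\le\|\Sigma'\|,\qquad\|\Psi(m)-\Psi(m')\|\le(2i+j)\|\eta\|\|\Sigma'\|+\|\eta\|^2.$$
Lemma 2 gives $E\|\eta\|^2\le2/h$ and $E\|\Sigma'\|^2\le4/h$. By (8), the first two terms of (9) together have absolute value at most
$$4D\,E\|\eta\|\|\Sigma'\|+2E\|\eta\|^2\le(8\sqrt2D+4)/h.$$

In the third term, $m'$ and $\Psi(m')$ are symmetric functions of the exchangeable vectors $u_1,\dots,u_{k+1}$. We may therefore replace $u$ by their average $\bar u$. By (2),
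$$E\|A(\bar u-m')\|^2\le E\mathcal L_{k+1}\|A(\bar u-x)\|^2=\mathcal L\sum_{u_1,\dots,u_{k+1}}w_{u_1}\cdots w_{u_{k+1}}(\bar u-x)^TS(\bar u-x).$$
For $x$ on the sphere, the last sum is an expectation over independent vectors with the law (4). It equals $(1-\sum_aS_{aa}x_a^2)/(k+1)$. Hence $E\|A(\bar u-m')\|^2\le1/h$, and by the Cauchy–Schwarz inequality the third term of (9) has absolute value at most $2/h$.

Since $D\ge4$, we conclude that $|I_{ij}|\le(8\sqrt2D+6)/h\le13D/h$. $\diamond$

**Theorem 1** *For all $n\ge1$, $d\ge2$, $l\ge1$ and $p\in H_{2d}(R^n)$,*
$$0\le p_{min}-\xi_l\le\frac{500\,d^4}{l}\,\|p\|.\tag{10}$$
*Moreover, $\|p\|$ may be replaced by $\|p-c\|x\|^{2d}\|$ for any real $c$.*

**Proof** Subtracting $c\|x\|^{2d}$ does not change $p_{min}-\xi_l$, and the left inequality follows from (1). Normalize $\|p\|=1$ and take $\mathcal L$ from (3).

Viewed as an $n^d\times n^d$ matrix, $\mathcal Lx^{\otimes D}$ is positive semidefinite with trace one, so its norm is at most one. Thus $p_{min}-\xi_l\le2$, which proves (10) for $l\le250d^4$.

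For larger $l$ put $h=\lfloor(l-d)/3\rfloor$. Then $h\ge0.33\,l$ and $3h\le N-D$. The sum $\sum_{k<3h}E\Delta_k$ telescopes and is at most one. Hence one of the $h$ indices $k=h,h+2,\dots,3h-2$ satisfies $E\Delta_k+E\Delta_{k+1}\le1/h$.

Both $\binom D3$ and $\binom D4$ are at most $D^4/24$. For this $k$, Lemmas 2 and 3 give
$$p_{min}\le EJ(m_k,\Sigma_k)+\frac{D^4}{24}\cdot\frac{28+152}h.$$
Lemma 4 gives $EJ(m_k,\Sigma_k)\le\xi_l+13D^4/(6h)$. Altogether,
$$p_{min}-\xi_l\le\frac{10D^4}h=\frac{160d^4}h\le\frac{500d^4}l.\qquad\diamond$$

**Corollary 1** *If $p\in H_{2d}(R^n)$ has at most $M$ monomials, then for every $l\ge1$*
$$p_{min}-\xi_l\le C_d\frac{\sqrt M}{l}(p_{max}-p_{min}),$$
*where $C_d$ depends only on $d$.*

**Proof** Put $q=p-p_{min}\|x\|^{2d}$. By Banach's theorem [16], a symmetric multilinear form on a Euclidean space has the same supremum norm as its restriction to the diagonal. So every coefficient of $q$ is at most $(2d)!(p_{max}-p_{min})$ in absolute value.

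If all monomials of $\|x\|^{2d}$ occur in $p$, then $q$ has at most $M$ monomials, and we apply (10) to $q$. Otherwise one coefficient of $q$ has absolute value at least $|p_{min}|$. Then the coefficients of $p$ are $O_d(p_{max}-p_{min})$, and we apply (10) to $p$. $\diamond$

For example, for forms of fixed degree with $O(n)$ monomials, any fixed relative accuracy is reached at a level $O(\sqrt n)$. The estimates of [1, 5] guarantee this at a level of order $n$.

**Corollary 2** *For every pseudo-expectation $\mathcal L$ of order $l+d$, $l\ge1$, there is a probability measure $\mu$ on $S^{n-1}$ with*
$$\Big\|\mathcal Lx^{\otimes2d}-\int x^{\otimes2d}d\mu\Big\|\le\frac{500d^4}l.$$

**Proof** Choose $\mu$ to minimize the left side, and let $p$ have the tensor $\int x^{\otimes2d}d\mu-\mathcal Lx^{\otimes2d}$. The optimality condition for a nearest point of a convex set gives $p_{min}-\mathcal Lp\ge\|p\|^2$. Since $\mathcal Lp\ge\xi_l$, the claim follows from (10). $\diamond$

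## 3 Grigoriev's Systems of Equations

We use the following result of Grigoriev [17] and Schoenebeck [18].

**Proposition 1** *There are constants $c,B>0$ such that for every large $n$ there is a system of equations $y_iy_jy_k=\epsilon_{ijk}\in\{-1,1\}$, indexed by a set $\mathcal E$ of triples $i<j<k$, with these properties:*

*(a) every $y\in\{-1,1\}^n$ violates at least $cn$ equations;*

*(b) some linear functional $\mathcal M$ on polynomials of degree at most $2\lfloor cn\rfloor$ is nonnegative on squares, vanishes on multiples of each $y_i^2-1$, and satisfies $\mathcal M(1)=1$ and $\mathcal M(y_iy_jy_k)=\epsilon_{ijk}$ on $\mathcal E$;*

*(c) every variable occurs in at most $B$ equations.*

The cited results give (a) and (b), with high probability, for a random system whose number of equations is a large multiple of $n$. To obtain (c), delete the equations containing a variable that occurs more than $B$ times. Their expected fraction is $O(1/B)$, so (a) survives with a smaller $c$.

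**Theorem 2** *For every $d\ge2$ there is $c_d>0$ with the following property. For each $l\ge1$, some nonzero form $p$ of degree $2d$ in $O(l+d)$ variables satisfies*
$$p_{min}-\xi_l\ge c_d\,l^{-3/2}\|p\|.$$

**Proof** Choose a large $n=O(l+d)$ with $\lfloor cn\rfloor\ge l+d$. Put
$$F(y)=\sum_{\mathcal E}(y_iy_j-\epsilon_{ijk}y_k)^2+\sum_i(y_i^2-1)^2.$$
Then $\mathcal MF=0$. If the sign vector of $y\in R^n$ violates the equation $(i,j,k)$, the corresponding square is at least $y_k^2$. At least $cn/B$ different indices $k$ arise in this way, and $y_k^2+(y_k^2-1)^2\ge3/4$. Hence $F\ge c'n$ on $R^n$, where $c'=3c/(4B)$.

It follows that the form
$$p=x_0^{2d-4}\Big[\sum_{\mathcal E}\Big(x_ix_j-\frac{\epsilon_{ijk}x_0x_k}{\sqrt n}\Big)^2+\sum_{i=1}^n\Big(x_i^2-\frac{x_0^2}n\Big)^2-\frac{c'x_0^4}n\Big]$$
is nonnegative, since it equals $x_0^{2d}(F(y)-c'n)/n^2$ with $y_i=\sqrt n\,x_i/x_0$. It has $O(n)$ monomials with bounded coefficients, so $\|p\|=O(\sqrt n)$.

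Substitute $x=(1,y/\sqrt n)/\sqrt2$ in (1) and apply $\mathcal M$. This gives $\xi_l\le-2^{-d}c'/n$, and the theorem follows. $\diamond$

**Remark 1** We expect the exponent $1$ in (10) to be optimal, but we do not prove it. A cubic form $f$ in $n$ variables satisfies $\|f\|\le n\max_{S^{n-1}}|f|$. A larger exponent, applied to $x_0f$, would therefore determine $\max|f|$ within a factor $1+o(1)$ at a level $n^{1-\epsilon}$. This would contradict the low-degree predictions for random cubic forms [19].

## 4 Minimization of Forms on the Simplex

Now let $p\in H_d(R^n)$, $d\ge2$, have the symmetric tensor $A$. Let $p_{min}<p_{max}$ be its extreme values on the simplex $T_{n-1}=\{x\ge0:\sum x_i=1\}$. With $N=l+d$, write
$$(x_1+\dots+x_n)^lp(x)=\sum_{|\gamma|=N}b_\gamma\frac{N!}{\gamma_1!\cdots\gamma_n!}x^\gamma,\qquad\pi_l=\min_\gamma b_\gamma.$$
The number $\pi_l\le p_{min}$ is the value of the linear relaxation, denoted $\delta_l(p)/\omega_l(d)$ in [1]. Put
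$$L(p)=\max|A_{i_1\dots i_d}|,\qquad\Lambda=L(p)-p_{min},\qquad\Omega=p_{max}-p_{min}\le\Lambda.$$
Theorem 2 of [1] states that
$$p_{min}-\pi_l\le\Big(\frac1{\omega_l(d)}-1\Big)\Lambda,\qquad\omega_l(d)=\prod_{i=1}^{d-1}\Big(1-\frac iN\Big).\tag{11}$$

**Theorem 3** *Let $r=\min\{d,\ 2+\lceil\ln(\Lambda/\Omega)\rceil\}$. If $l+d\ge40rd^2$, then*
$$0\le p_{min}-\pi_l\le\frac{40\,rd^2}{l+d}(p_{max}-p_{min}).\tag{12}$$

**Remark 2** The right side of (11) is at least $d^2\Lambda/(4N)$. So, up to an absolute constant, (12) replaces $\Lambda/\Omega$ by $1+\ln(\Lambda/\Omega)$. The estimate of de Klerk, Laurent and Parrilo [20] has the factor $\binom{2d-1}dd^d$ in this place.

The proof rests on two propositions. Fix $\gamma$, and let $W_1\dots W_N$ be a uniformly random word containing each letter $i$ exactly $\gamma_i$ times. Expanding the product that defines $b_\gamma$ gives
$$b_\gamma=EA_{W_1\dots W_d}.\tag{13}$$
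This also holds for any nonsymmetric array representing $p$.

**Proposition 2** *There is a polynomial $P$ of degree less than $d$ such that $P(0)=b_\gamma-p_{min}$ and $0\le P(1/k)\le\Omega$ for $k=1,\dots,N$. For integers $K$ with $2d\le K\le N$, it satisfies*
$$|\Lambda-P(z)|\le\Lambda e^{2d^2/K}\quad\text{for all complex }z\text{ with }|z|=1/K.$$

**Proof** For a partition $\rho$ of $\{1,\dots,d\}$ into $|\rho|$ blocks, put
$$\psi_\rho(t)=t^{d-|\rho|}\prod_{i=1}^{|\rho|-1}(1-it).$$
Then $\psi_\rho(1/k)$ is the fraction of tuples in $\{1,\dots,k\}^d$ whose pattern of equalities is $\rho$. In particular, $\sum_\rho\psi_\rho=1$.

Let $a_\rho=EA_{W_{j_1}\dots W_{j_d}}-p_{min}$ for any tuple $(j_1,\dots,j_d)$ with pattern $\rho$, and put $P=\sum_\rho a_\rho\psi_\rho$. By (13), $P(0)=b_\gamma-p_{min}$. For $k\le N$,
$$P(1/k)=Ep\big((e_{W_1}+\dots+e_{W_k})/k\big)-p_{min}\in[0,\Omega].$$
Finally, $\Lambda-P=\sum_\rho(\Lambda-a_\rho)\psi_\rho$ with $\Lambda-a_\rho\ge0$. For $|z|=1/K$,
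$$|\psi_\rho(z)|\le\psi_\rho(1/K)\prod_{i<d}\frac{1+i/K}{1-i/K}\le\psi_\rho(1/K)e^{2d^2/K}.$$
Sum over $\rho$ and use $P(1/K)\ge0$. $\diamond$

The next proposition rounds Chebyshev nodes to reciprocals of integers; compare [14].

**Proposition 3** *Let $r\ge2$, $a\ge1$ and $N>a+r$ be integers, and put $\tau=(a+r)/(N-a-r)$. There are integers $N=k_1>\dots>k_r=a$ such that the negative numbers among*
$$\lambda_i=\prod_{j\ne i}(1-k_j/k_i)^{-1},\qquad i=1,\dots,r,$$
*have sum at least $-\sinh^2(r\sqrt\tau)$.*

**Proof** Let $\tau=t_1<\dots<t_r=1+\tau$ be the extremal points of the Chebyshev polynomial of degree $r-1$ for $[\tau,1+\tau]$. Put $k_r=a$ and $k_i=\lceil k_{i+1}t_{i+1}/t_i\rceil$. Then $k_it_i\le k_{i+1}t_{i+1}+t_i$, so
$$k_1\tau\le(a+r)(1+\tau)=N\tau.$$
Increase $k_1$ to $N$. For $i<j$ we have $k_i/k_j\ge t_j/t_i>1$. Therefore
$$\sum_i|\lambda_i|\le\sum_i\prod_{j\ne i}|1-t_i/t_j|^{-1}=\cosh\big((r-1)\operatorname{arcosh}(1+2\tau)\big)\le\cosh(2r\sqrt\tau).$$
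The equality is Lagrange's formula for that Chebyshev polynomial at $0$. The $\lambda_i$ are the Lagrange weights at $0$ for the nodes $1/k_i$, so $\sum\lambda_i=1$, and the claim follows. $\diamond$

**Proof of Theorem 3** Take $K=\lceil2d^2/r\rceil\ge2d$ and $a=9K$. Since $2\le r\le d$, we have $a+r\le24d^2/r\le0.15N$. Thus $r^2\tau\le28.3\,rd^2/N\le0.71$. Using $\sinh^2t\le1.3t^2$ for $t^2\le0.71$, we get from the two propositions
$$\sum_i\lambda_iP(1/k_i)\ge-37\,rd^2\Omega/N.$$
If $r=d$, the left side equals $P(0)$. Otherwise $e^{-r}\Lambda\le e^{-2}\Omega$, and the residue theorem gives
$$P(0)-\sum_j\lambda_jP(1/k_j)=\frac1{2\pi i}\oint_{|z|=1/K}\frac{P(z)-\Lambda}{z\prod_j(1-k_jz)}\,dz.$$
On this circle $|1-k_jz|\ge8$ and $|1-k_1z|\ge8N/(9K)$. The right side therefore has absolute value at most
$$\Lambda\Big(\frac e8\Big)^r\frac{9K}N\le e^{-r}\Lambda\frac{6rd^2}N\le\frac{rd^2\Omega}N.$$
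In both cases $b_\gamma-p_{min}=P(0)\ge-38\,rd^2\Omega/N$. Since $\gamma$ was arbitrary, (12) follows. $\diamond$

We finish by showing that the logarithm cannot be replaced by a function of slower growth. The example is modelled on the collision algorithm of [21].

**Proposition 4** *There is an absolute constant $c>0$ with the following property. For integers $d\ge4$, $1\le j\le d/2$ and $N=l+d\ge40jd^2$, some $p\in H_d(R^N)$ satisfies*
$$\Lambda/\Omega\le4\cdot9^j,\qquad p_{min}-\pi_l\ge c\,jd^2\,\Omega/N.$$

**Proof** Define a polynomial $F$ of degree $j$ by the Fejér kernel,
$$F(\cos^2\theta)=\Big(\frac{\sin(j+1)\theta}{(j+1)\sin\theta}\Big)^2.$$
By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $9^j$. On $[0,1]$ it is nonnegative and satisfies the standard bounds
$$c_0\min\{1,j^2(1-t)\}\le1-F(t)\le3j^2(1-t)$$
with an absolute $c_0>0$. Put $s=\lfloor d/2\rfloor$ and $q=\lfloor d/(2j)\rfloor$, so that $jd^2/12\le j^2qs\le jd^2/4$. Consider
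$$f(x)=\sum_{i_1,\dots,i_s\text{ distinct}}x_{i_1}\cdots x_{i_s}\,F\Big(\Big(\sum_{i\notin\{i_1,\dots,i_s\}}x_i\Big)^q\Big),$$
made homogeneous of degree $d$ by powers of $\sum x_i$. Expanding gives an array representing $f$ whose entries are bounded by $9^j$ and equal $F(1)=1$ at distinct indices. Hence $L(f)\le9^j$, and by (13) the coefficient $b_{(1,\dots,1)}$ of $f$ is $1$.

On the simplex $0\le f\le1$. Moreover, $f=0$ at the vertices, and at the barycenter
$$f\ge(1-s^2/N)(1-3j^2qs/N)\ge1/2.$$

For $x$ in the simplex, draw $i_1,\dots,i_s$ independently with law $x$. Each drawn index $i$ satisfies $x_i\ge1/(2N)$ with probability at least $1/2$. So $x_{i_1}+\dots+x_{i_s}\ge s/(8N)$ with probability at least $1/3$. Draws with a repeated index contribute zero to $f$. The lower bound on $1-F$ therefore gives $1-f(x)\ge c\,jd^2/N$.

For $p=-f$ we obtain $1/2\le\Omega\le1$, $\Lambda\le9^j+1$ and $p_{min}-\pi_l\ge1-\max f\ge c\,jd^2/N$. $\diamond$
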